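# The Optimal Transient Time of Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes an average of smooth, strongly convex costs using noisy gradients. The number of iterations that distributed stochastic gradient descent needs to reach the centralized error $\sigma^2/(\mu^2nk)$ is known sharply. We determine the smallest such transient time over *all* algorithms. On rings, grids, hypercubes and random regular graphs we obtain its leading constant. After the transient, the optimal worst-case error is asymptotic to $\sigma^2/(\mu^2n(k-T_*))$, where $T_*\sim\bar D\ln\ln n/\ln(1+2/p)$ in fixed dimension $p$ and $\bar D$ is an effective diameter. On every connected graph, in fixed dimension, we determine the optimal transient time up to constant factors from the distribution of distances. The lower bounds hold for randomized algorithms with unlimited messages, already in dimension one. On rings and grids the optimum is attained with one vector per link per iteration.

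## I. Introduction

A group of agents $\mathcal N=\{1,\dots,n\}$, placed at the nodes of a graph, wishes to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Each $f_i$ is $\mu$-strongly convex with Lipschitz gradient, and only agent $i$ has access to it. In iteration $t=1,2,\dots$, agent $i$ picks a point $y_i(t)$ and receives a noisy gradient $g_i(t)=g_i(y_i(t),\xi_i(t))$. It then exchanges messages with its neighbors and outputs an estimate $x_i(t)$ of the minimizer $x_*$.

**Assumption 1.** The $\xi_i(t)$ are independent over $i$ and $t$, and for every $x$,
$$\mathbb E\,g_i(x,\xi_i(t))=\nabla f_i(x),\qquad \mathbb E\|g_i(x,\xi_i(t))-\nabla f_i(x)\|^2\le\sigma^2 .$$

With the best stepsize, centralized stochastic gradient descent (SGD) has worst-case mean square error asymptotic to $\sigma^2/(\mu^2nk)$ after $k$ iterations. The *transient time* of a distributed method is the time from which it stays within a constant factor of this error. Pu, Olshevsky and Paschalidis [1] proved that distributed SGD (DSGD) has worst-case transient time $\Theta(n/(1-\rho_w)^2)$, where $1-\rho_w$ is the spectral gap of the mixing matrix. On a ring this is $\Theta(n^5)$.

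Their lower bound concerns one algorithm. We ask how much of the transient is forced by the network itself. On a ring in fixed dimension, for example, we show that the least time needed to come within a factor of two of the centralized error is
$$(1+o(1))\,\frac{n\ln\ln n}{\ln(1+2/p)} .$$

### A. Related Works

A series of algorithms has shortened the transient time of [1]. Exact diffusion attains $n/(1-\rho_w)$ [2], [3], and momentum tracking with Chebyshev acceleration attains $\sqrt{n/(1-\rho_w)}$ [4]. The methods of [5], [6] have a network term of order $1/\sqrt{1-\rho_w}$, up to logarithmic factors. If the graph is known, minibatch SGD over a spanning tree [7], [8] gives $O(D\ln n)$, where $D$ is the diameter.

The standard lower bounds split a hard function between two distant groups of agents [6], [8]–[10]. They restrict the iterates to a span or support generated by past gradients, and their dimension grows with the number of exchanges. Bounds in terms of individual graph distances appear in [11], and our information model is an instance of the graph oracle model of [12]. To our knowledge, the optimal transient time in fixed dimension was not determined between the orders $D$ and $D\ln n$, and no leading constant was known.

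The closest work in technique is that of Duchi, Ruan and Yun [13] on *batched* optimization by a single decision maker. They give upper and lower bounds for a limited number of batches of $n$ queries, and nearly recover the sequential rate with $O(p\ln\ln n)$ batches. The double logarithm, repeated localization, and the idea of hiding the optimum in nested packings come from that work.

A network is not a batched method, because every agent adapts at every iteration. Multiplying the number of batches by the diameter in fact gives the wrong constant on the hypercube, and the wrong order on some other graphs (Section V). Our lower bound distributes the nested packings among the agents, in the spirit of pointer chasing [14] and of [8], [9]. Our algorithm also borrows the reuse of old gradients from [15] and clipped vector means from [16].

### B. Main Contribution

Our main result, Theorem 1, covers rings, grids, complete binary trees, hypercubes and random regular graphs. For $p=o(\ln n)$ it gives the optimal error and the optimal transient time with their leading constants. The best algorithm performs as if it were centralized but had lost the samples of the first
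$$T_*=\bar D\,\frac{\ln(1+(\ln n)/p)}{\ln(1+2/p)}$$
iterations. In every dimension the optimal transient time has order $T_*$, which ranges from $\bar D\ln\ln n$ to $\bar D\ln n$. On rings and grids in fixed dimension, the optimum needs no more bandwidth than DSGD (Corollary 1).

Theorem 2 treats every connected graph in fixed dimension. It expresses the optimal transient time through an integral of distance quantiles. The leading terms of its upper and lower bounds differ by a factor of four.

Finally, Theorem 3 identifies the source of the double logarithm. If the Hessian is also Lipschitz, then in fixed dimension the optimal transient time is $\Theta(D)$ on every graph.

### C. Notation

Vector norms are Euclidean and matrix norms are operator norms. We write $e_1,\dots,e_p$ for the standard basis, $\mathcal B(v,r)$ for the closed ball of center $v$ and radius $r$, and $u_+=\max\{u,0\}$.

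**Assumption 2.** The graph is undirected and connected, and $n\ge3$.

Let $d(i,l)$ be the graph distance and $D$ the diameter. Put
$$\gamma=1+\frac2p,\qquad J=\frac{\ln(1+(\ln n)/p)}{\ln\gamma},\qquad \bar p=\min\{p,\ln n\}.$$
Since $1/p\le\ln\gamma\le2/p$, we have $J\le\ln n$, $\bar p=O(J)$, and $J\to\infty$ uniformly in $p$ as $n\to\infty$. Moreover, $\bar p=o(J)$ when $p=o(\ln n)$.

For $\ell\ge0$, the *distance quantile* $\Delta(\ell)$ is the least integer $r\ge0$ such that at most $e^{-\ell}n^2$ ordered pairs of agents are at distance greater than $r$. It is nondecreasing and at most $D$. Define
$$T=\frac1{\ln\gamma}\int_0^{\ln n}\frac{\Delta(\ell)}{p+\ell}\,d\ell=\int_0^J\Delta\big(p(\gamma^s-1)\big)\,ds .\tag{2}$$

Implicit constants may depend on the parameters in Assumptions 1 and 3 and on the tolerances $C$ and $\eta$ below. They depend on $p$ only where $p$ is declared fixed.

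Section II states the model and the algorithm. Section III proves general upper and lower bounds, from which Section IV derives the main results. Section V gives examples, and Section VI concludes.

## II. The Model and the Algorithm

Fix constants $0<\mu<L$ and $\sigma,R,\zeta>0$, and let $\kappa=L/\mu$.

**Assumption 3.** Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. In addition, $\|x_*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le\zeta^2$.

These are the conditions of [1, Corollary 2] with the origin as starting point. Assumption 1 omits the relative noise term allowed in [1].

An *algorithm* is any measurable rule under which $x_i(t)$ and $y_i(t+1)$ are functions of a shared random seed and of
$$\{g_l(u):\ u\le t,\ d(i,l)\le t-u+1\}.\tag{3}$$
These are all the observations that can have reached agent $i$. The rule may use the graph and the constants above. Messages, memory and computation are unrestricted.

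The *error* of an algorithm at time $k$ is the supremum of $\frac1n\sum_i\mathbb E\|x_i(k)-x_*\|^2$ over all instances satisfying Assumptions 1 and 3. Let $\mathcal E(k)$ be the infimum of the error over algorithms. For $C>1$, the *optimal transient time* $K_C$ is the least integer $K\ge1$ such that a single algorithm has error at most $C\sigma^2/(\mu^2nk)$ for all $k\ge K$.

Our algorithm first localizes $x_*$ and then runs minibatch SGD. The idea of the first phase is as follows. If $N$ samples are spread over a ball of radius $r$, they resolve the gradient at the scale $r'$ where $N(r'/r)^p r'^2\approx1$. One exchange across the network therefore divides $\ln(Nr^2)$ by $\gamma$.

Let $N=nD$, let $A\ge2$ be a constant fixed in Lemma 4, and set
$$\ell_j=p\gamma^j+A^2p+Aj,\qquad r_j=R\min\{1,(e^{\ell_j}/N)^{1/2}\}.$$
For $j\ge1$,
$$\ell_j-\ell_{j-1}\ge A,\qquad \ell_j\le3A^2p\gamma^j,\qquad \ell_{j-1}-\tfrac p2(\ell_j-\ell_{j-1})\ge\tfrac12A^2p+A(j-1).\tag{4}$$
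Let $I$ be the least $j\ge0$ with $\ell_j\ge\ln N$. For $1\le j\le I$ put
$$b_j=\lceil 2^{-j}D\rceil,\qquad h_j=\frac{r_{j-1}}{6\kappa},\qquad \epsilon_j=\frac{\mu r_{j-1}}4 .$$
The communication radii are $D_I=D$ and $D_j=\Delta(3\ell_{j+1})$ for $j<I$. Let $m(i,l)$ be the least $j\ge1$ with $d(i,l)\le D_j$.

Choose an $h_j$-net $\mathcal Z_j\subset\mathcal B(0,3r_j)$ of that ball. By the usual volume bound we may take $|\mathcal Z_j|\le(37\kappa r_j/r_{j-1})^p$. Put $V^2=\sigma^2+2\zeta^2+98L^2R^2$, and let $\mathrm{clip}_j$ be the projection onto $\mathcal B(0,4|\mathcal Z_j|V^2/\epsilon_j)$.

**Localization.** Start from $z_i^I=0$. Stage $j=I,I-1,\dots,1$ has four steps.

1. Each agent $l$ queries $z_l^j$ a total of $b_j$ times and forms the average answer $\hat g_l^j$.
2. It makes $b_j$ further queries, at independent uniform points of $z_l^j+\mathcal Z_j$. Let $\Pi_l(y)$ be a point of this set nearest to $y$, with ties broken by a fixed rule. These queries define the function
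$$\hat G_l(y)=\frac1{b_j}\sum_t\mathrm{clip}_j\Big(|\mathcal Z_j|\,\mathbf 1\{y_l(t)=\Pi_l(y)\}\,g_l(t)\Big).$$
3. The agents relay these data for $D_j$ iterations. Agent $i$ then forms
$$G_i(y)=\frac1n\sum_{l:\,d(i,l)\le D_j}\hat G_l(y)+\frac1n\sum_{l:\,d(i,l)>D_j}\hat g_l^{\,m(i,l)} .$$
The terms of the second sum arrived during earlier stages.
4. Agent $i$ chooses $z_i^{j-1}$ to minimize $\|G_i(y)\|$ over the *candidates* $y\in z_i^j+\frac13\mathcal Z_j$.

**Descent.** The agents compute $\bar z=\frac1n\sum_iz_i^0$ and run SGD from it. In each step every agent takes $b=\lceil2D/\eta\rceil$ samples, where $\eta\in(0,1)$ is a tolerance. These are averaged over a breadth-first spanning tree in $2D$ iterations. The first $O(\bar p)$ steps have stepsize $1/L$, and the $s$-th step after those has stepsize $1/(\mu(s+\kappa))$. Each agent outputs the latest iterate.

### A. Preliminary Results

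The first lemma controls clipped means.

**Lemma 1.** Let $X_t$ be finitely many independent random vectors with $\sum_t\mathbb E\|X_t\|^2\le vM$. Let $\tilde X_t$ be the projection of $X_t$ onto $\mathcal B(0,4v/\epsilon)$. Then for $w\ge1$,
$$\mathbb P\Big(\Big\|\frac1M\sum_t(\tilde X_t-\mathbb EX_t)\Big\|>w\epsilon\Big)\le2\exp\Big(-\frac{wM\epsilon^2}{16v}\Big).$$

*Proof.* Since $\|X_t-\tilde X_t\|\le\epsilon\|X_t\|^2/(4v)$, the bias of the normalized sum is at most $\epsilon/4$. By [17, Theorem 3.4], independent centered vectors with $\|Y_t\|\le a$ and $\sum_t\mathbb E\|Y_t\|^2\le s^2$ satisfy
$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2s^2+2au/3}\Big).$$
Apply this to $Y_t=\tilde X_t-\mathbb E\tilde X_t$ with $a=8v/\epsilon$, $s^2=vM$ and $u=\frac34w\epsilon M$. ∎

The second compares adaptive Gaussian experiments.

**Lemma 2.** Two experiments start from the same initial law and draw a finite sequence of observations. Each observation is Gaussian with covariance $\Sigma$ and a mean determined by the past. Suppose that along every path the two means differ at most $h$ times, each time by a vector $w$ with $w^\top\Sigma^{-1}w\le q$. Then the two laws are within total variation distance $\frac12\sqrt{hq}$.

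*Proof.* By the chain rule, the Kullback–Leibler divergence is at most $hq/2$. Apply Pinsker's inequality. ∎

We will prove bounds of two forms. The first is that a single algorithm has error at most
$$\frac{(1+\eta)\sigma^2}{\mu^2n(k-T^+)}\qquad\text{for all }k>T^+.\tag{5}$$
The second is
$$\mathcal E(k)\ge\frac{(1-\eta)\sigma^2}{\mu^2n[(k-T^-)_++\eta k]}\qquad\text{for all }k\ge1.\tag{6}$$

**Lemma 3.** If (5) and (6) hold with $\eta<\min\{C-1,1/(C+1)\}$, then
$$\frac{CT^-}{C-1+(C+1)\eta}\le K_C\le\frac{CT^+}{C-1-\eta}+1 .$$

*Proof.* The quantity in (5) is at most $C\sigma^2/(\mu^2nk)$ once $(C-1-\eta)k\ge CT^+$. The right side of (6) exceeds $C\sigma^2/(\mu^2nk)$ whenever $C(k-T^-)_+<(1-(C+1)\eta)k$. This holds for every $k\ge1$ below the claimed lower bound. ∎

## III. Analysis

### A. Upper Bound

During localization different agents have different centers, and some centers may be inaccurate. We track the excess distances
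$$a_i^j=(\|z_i^j-x_*\|-r_j)_+,\qquad \bar a^j=\frac1n\sum_ia_i^j,\qquad X_j=\Big(\frac1n\sum_i\mathbb E(a_i^j)^2\Big)^{1/2}.$$

**Lemma 4.** If $A$ is a large enough constant, then $X_j=O(N^{-1/2})$ uniformly for $0\le j\le I$.

*Proof.* We have $X_I=0$ because $r_I=R$. Fix a stage $j\ge1$.

*Sampling errors.* The radii $r_1,\dots,r_I$ sum to at most $3R$, so every query lies within $7R$ of $x_*$. The second moments of the answers, averaged over agents, are therefore at most $V^2$. Let
$$W_i=\max_{y}\Big\|\frac1n\sum_{l:\,d(i,l)\le D_j}\big(\hat G_l(y)-\nabla f_l(\Pi_l(y))\big)\Big\|,$$
where $y$ ranges over the candidates of agent $i$. Condition on the history before the stage, and apply Lemma 1 with $M=nb_j$ and $v=|\mathcal Z_j|V^2$. For $w\ge1$, a union bound gives
$$\mathbb P(W_i>w\epsilon_j)\le2|\mathcal Z_j|e^{-w\Lambda_j},\qquad \Lambda_j=\frac{nb_j\epsilon_j^2}{16|\mathcal Z_j|V^2}.$$
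By (4),
$$|\mathcal Z_j|\le(37\kappa)^pe^{\ell_{j-1}-A^2p/2-A(j-1)},\qquad
\Lambda_j\ge\frac{\mu^2R^2}{256V^2}\,\frac{e^{A^2p/2+A(j-1)}}{2^j(37\kappa)^p}.$$
Since $\ell_j\le3A^2p\,3^j$, a large $A$ ensures $|\mathcal Z_j|\le e^{\ell_{j-1}}$ and $\Lambda_j\ge4\ell_j$ for all $p$ and $j$. Integrating the tail,
$$\mathbb E(W_i-\epsilon_j)_+^2\le4\epsilon_j^2|\mathcal Z_j|e^{-\Lambda_j}\Lambda_j^{-2}=O(e^{-2\ell_j}/N).\tag{7}$$

For $m>j$, let $\phi_{i,m}$ be the fraction of agents $l$ with $m(i,l)=m$, and let
$$W_{i,m}=\Big\|\frac1n\sum_{l:\,m(i,l)=m}\big(\hat g_l^m-\nabla f_l(z_l^m)\big)\Big\|.$$
These pairs are at distance greater than $D_{m-1}\ge\Delta(3\ell_m)$, so $\frac1n\sum_i\phi_{i,m}\le e^{-3\ell_m}$. Also $\mathbb EW_{i,m}^2\le\phi_{i,m}2^m\sigma^2/N$. Using $\phi_{i,m}\le1$, $2^m\le e^{\ell_m}$ and $r_m^2\le R^2e^{\ell_m}/N$, we obtain
$$\frac1n\sum_i\mathbb E(W_{i,m}+3Lr_m\phi_{i,m})^2=O(e^{-2\ell_m}/N).\tag{8}$$

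*One stage.* Every candidate $y$ of agent $i$ satisfies
$$\|y-z_l^m\|\le2r_j+r_m+a_i^j+a_l^m\qquad(m\ge j).$$
Taking $m=j$ shows that $\|\Pi_l(y)-y\|\le h_j+a_i^j+a_l^j$. The Lipschitz property now gives $\|G_i(y)-\nabla f(y)\|\le E_i$, where
$$E_i=W_i+\sum_{m>j}(W_{i,m}+3Lr_m\phi_{i,m})+L\Big(h_j+a_i^j+\sum_{m\ge j}\bar a^m\Big).$$
Some candidate lies within $h_j+a_i^j$ of $x_*$. By strong convexity and the choice of $z_i^{j-1}$,
$$\mu\|z_i^{j-1}-x_*\|\le\|\nabla f(z_i^{j-1})\|\le L(h_j+a_i^j)+2E_i .$$
Because $3Lh_j+2\epsilon_j=\mu r_{j-1}$, it follows that
$$a_i^{j-1}\le3\kappa a_i^j+2\kappa\sum_{m\ge j}\bar a^m+\frac2\mu(W_i-\epsilon_j)_++\frac2\mu\sum_{m>j}(W_{i,m}+3Lr_m\phi_{i,m}).$$

*Recursion.* Put $Y_j=\sum_{m\ge j}X_m$. Minkowski's inequality, (7) and (8) give
$$Y_{j-1}\le6\kappa Y_j+O(e^{-\ell_j}N^{-1/2}).$$
We have $Y_I=0$ and $\ell_j\ge Aj$. If $e^A\ge12\kappa$, then $Y_0=O(N^{-1/2})\sum_{j\ge1}(6\kappa e^{-A})^j=O(N^{-1/2})$. ∎

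We next count iterations and analyze the descent phase.

**Lemma 5.** On every graph, in every dimension, and for every $\eta\in(0,1)$, the algorithm satisfies (5) with $T^+=T+O(\bar pD+J)$.

*Proof.* If $p>\ln n$, then $I=0$ and there is no localization. Otherwise $I\le J+p+1$, because $\gamma^p\ge3$ and $\ln N\le2\ln n$. Sampling during localization takes $2\sum_jb_j\le2D+2I$ iterations.

Let $s_0=\ln(27A^2+1)/\ln\gamma=O(p)$. By (4), $D_j\le\Delta(p(\gamma^{j+s_0}-1))$ for $j<I$. By (2) and monotonicity, those of these terms with $j+s_0+1\le J$ sum to at most $T$. There are $O(p)$ other terms, each at most $D$. Thus $\bar z$ is available after $T+O(\bar pD+J)$ iterations, and Lemma 4 gives
$$\mathbb E\|\bar z-x_*\|^2\le(r_0+X_0)^2\le e^{O(\bar p)}/N .$$

Let $v=\sigma^2/(nb)$. An exact gradient step of size $\alpha\le1/L$ contracts the distance to $x_*$ by the factor $1-\alpha\mu$ [1, Lemma 2]. A descent step therefore takes a mean square error $u$ to at most $(1-\alpha\mu)^2u+\alpha^2v$. After $O(\bar p)$ steps of size $1/L$, the mean square error is $u_0\le2v/\mu^2$. The later steps satisfy
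$$(s+\kappa)^2u_s\le(s-1+\kappa)^2u_{s-1}+v/\mu^2 .$$
Hence, for $s>2\kappa^2$,
$$u_s\le\frac{v\,(s+2\kappa^2)}{\mu^2(s+\kappa)^2}\le\frac{\sigma^2}{\mu^2nb\,(s-2\kappa^2)} .$$
Each step lasts at most $(1+\eta)b$ iterations, and $b=O(D)$. This gives (5). ∎

### B. Lower Bound

The hard instance hides $x_*$ at the end of a sequence of nested regions. In region $j$, only the agents of a set $S_j$ see a gradient perturbation, and this perturbation points to region $j-1$. The next lemma says that the times needed to pass these pointers from one set to the next add up.

**Lemma 6.** For each $\eta\in(0,1)$ there is a constant $B\ge1$, independent of $p$ and of the graph, with the following property. Let $m\ge1$. Take nonempty sets of agents $S_0=\mathcal N,S_1,\dots,S_m$, integers $\tau_1,\dots,\tau_m\ge0$, and numbers $0=\lambda_0<\dots<\lambda_m\le\ln n-B$. Suppose that for $1\le j\le m$:

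- **(a)** $\lambda_j\ge\gamma\lambda_{j-1}+2\ln(n/|S_j|)+B(1+j/p)$;
- **(b)** each agent of $S_{j-1}$ has at most $n_j:=np^{-3}e^{-4\lambda_j}$ agents of $S_j$ at distance less than $\tau_j$.

Then (6) holds with $T^-=\tau_1+\dots+\tau_m$, even if the noise is restricted to be additive and Gaussian.

*Proof.* Fix $k$ and an algorithm. Decreasing the $\tau_j$ preserves the hypotheses, so we may assume that their sum is at most $k$. Put $t_j=\sum_{l>j}\tau_l$, so that $t_m=0$ and $t_0=T^-$.

*Step 1: the instances.* Choose $0<\varepsilon\le\eta/8$ so small that $\nu=\mu/(1-2\varepsilon)$ satisfies $(1+2\varepsilon)\nu\le L$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Set
$$c_0=3\|\chi'\|_\infty+\|\chi''\|_\infty,\qquad B_0=\frac{\pi^2c_0^2\sigma^2}{\varepsilon^3\mu^2},\qquad \varrho_j^2=\frac{B_0e^{\lambda_j}}{nk},\qquad \beta_j=\frac{|S_j|}n .$$
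Let $p_0=1$, and $p_j=p$ for $j\ge1$.

For $j\ge2$, let $U_j$ be a maximal $2\varrho_{j-1}$-separated subset of $\mathcal B(0,\varepsilon\beta_j\varrho_j/c_0)$. Define $U_1$ in the same way, but inside the first coordinate axis. A volume comparison and (a) give, for large $B$,
$$|U_j|\ge\Big(\frac{\varepsilon\beta_j\varrho_j}{2c_0\varrho_{j-1}}\Big)^{p_{j-1}}\ge p_{j-1}e^{\lambda_{j-1}+Bj/4}.\tag{9}$$
Condition (a) also gives $\lambda_j\ge Bj$ and, for large $B$, $\varrho_{j-1}\le\varrho_j/8$.

Draw the shifts $s_0,\dots,s_m$ independently. For $j\ge1$, $s_j$ is uniform on $U_j$. The last shift is $s_0=\vartheta e_1$, where $\vartheta$ has density $a^{-1}\cos^2(\pi\vartheta/(2a))$ on $[-a,a]$ and $a=\varepsilon\varrho_0/c_0$. With $v_j=\sum_{l>j}s_l$, define
$$\psi_j(x)=\langle s_j,x-v_j\rangle\,\chi\Big(\frac{\|x-v_j\|}{\varrho_j}\Big)\quad(j\ge1),\qquad
\psi_0(x)=\vartheta\int_0^{\langle e_1,x-v_0\rangle}\chi\Big(\frac u{\varrho_0}\Big)du .$$
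The costs are
$$f_i(x)=\nu\Big[\frac12\|x\|^2-\sum_{j:\,i\in S_j}\frac{\psi_j(x)}{\beta_j}\Big].\tag{10}$$
The noise is Gaussian with covariance $\Sigma=(1-\varepsilon)\sigma^2e_1e_1^\top+(\varepsilon\sigma^2/p)\,\mathrm{Id}$, whose trace is $\sigma^2$.

For $j\ge1$, let $Q_j$ be the open ball of center $v_j$ and radius $\varrho_j$. Let $Q_0$ be the slab $|\langle e_1,x-v_0\rangle|<\varrho_0$. The gradient of $\psi_j$ vanishes outside $Q_j$ and equals $s_j$ on the concentric set of half the width. Differentiation gives
$$\|\nabla\psi_j\|\le c_0\|s_j\|\le\varepsilon\beta_j\varrho_j,\qquad \|\nabla^2\psi_j\|\le c_0\|s_j\|/\varrho_j\le\varepsilon\beta_j .$$

Since $\mathcal B(v_{j-1},\varrho_{j-1})\subset\mathcal B(v_j,\varrho_j/4)$, at most one of $\nabla^2\psi_1,\dots,\nabla^2\psi_m$ is nonzero at any point. The eigenvalues of $\nabla^2f_i$ thus lie in $[(1-2\varepsilon)\nu,(1+2\varepsilon)\nu]\subset[\mu,L]$.

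We have $\nabla f(x)=\nu(x-\sum_j\nabla\psi_j(x))$, so $x_*=\sum_js_j=v_0+\vartheta e_1$. Moreover, $\|x_*\|\le\varrho_m$, $\|\nabla f_i(x_*)\|\le L\varrho_m$ and $\varrho_m^2\le B_0e^{-B}$. Assumption 3 therefore holds for large $B$.

*Step 2: removing levels.* Let $P_j$ be the joint law of the shifts, the seed and the observations when only the terms $\psi_l$ with $l\ge j$ are kept in (10). The true law is $P_0$. Let $\mathcal F_t$ be generated by the shifts, the seed and the observations through time $t$. Let $\delta_j$ be the total variation distance between $P_{j+1}$ and $P_j$ on $\mathcal F_{t_j}$. Then $\delta_m=0$.

The laws $P_{j+1}$ and $P_j$ give an observation different means only when an agent of $S_j$ queries $Q_j$. The difference $w$ has norm at most $L\varrho_j$, and it is parallel to $e_1$ if $j=0$. Hence
$$w^\top\Sigma^{-1}w\le q_j:=\frac{c_1p_je^{\lambda_j}}{nk},\qquad c_1=\frac{L^2B_0}{\varepsilon\sigma^2}.$$
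For $j\ge1$ put $\theta_j=|U_j|^{-1}+\sqrt{n_jkq_j}$. By (9) and $\lambda_j\ge Bj$, for large $B$,
$$\theta_j\le\frac{2e^{-\lambda_{j-1}-Bj/4}}{p_{j-1}},\qquad nk\,\theta_jq_{j-1}\le2c_1e^{-Bj/4}.\tag{11}$$

*Step 3: the next region is rarely queried early.* Fix $j\ge1$, $i\in S_{j-1}$ and $t\le t_{j-1}$. Let
$$Z_{i,t}=P_{j+1}\big(y_i(t)\in Q_{j-1}\mid\mathcal F_{t_j}\big).$$
This is defined for every history by running the algorithm forward from time $t_j$. Under $P_{j+1}$, the shift $s_j$ is independent of $(v_j,y_i(t))$. Given $v_j$, the $|U_j|$ possible positions of $Q_{j-1}$ are disjoint. So the $P_{j+1}$-mean of $Z_{i,t}$ is at most $1/|U_j|$.

Given $\mathcal F_{t_j}$, rule (3) makes $y_i(t)$ a function of the observations $g_l(u)$ with $t_j<u<t$ and $d(i,l)\le t-u$. By the triangle inequality, the queries producing these observations depend only on $\mathcal F_{t_j}$ and on earlier observations in the same set. All agents involved are at distance less than $\tau_j$ from $i$. By (b), at most $n_jk$ of these observations belong to $S_j$. Applying Lemma 2 to this set of observations alone yields
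$$P_j\big(y_i(t)\in Q_{j-1}\mid\mathcal F_{t_j}\big)\le Z_{i,t}+\sqrt{n_jkq_j}.\tag{12}$$
In particular,
$$P_j\big(y_i(t)\in Q_{j-1}\big)\le\delta_j+\theta_j.\tag{13}$$

*Step 4: the errors add.* Let $H$ count the queries of $Q_{j-1}$ made by agents of $S_{j-1}$ through time $t_{j-1}$. Let $Z=\sum_{i,t}Z_{i,t}$, summed over the pairs of Step 3. For $h>0$, (12) and Markov's inequality give
$$P_j(H>h\mid\mathcal F_{t_j})\le\min\{1,Z/h\}+\frac{nk}h\sqrt{n_jkq_j}.$$
The first term is $\mathcal F_{t_j}$-measurable and lies in $[0,1]$, so its means under $P_j$ and $P_{j+1}$ differ by at most $\delta_j$. Therefore
$$P_j(H>h)\le\delta_j+nk\theta_j/h .$$

Let $P'$ be obtained from $P_j$ by including $\psi_{j-1}$ only in the first $\lfloor h\rfloor$ of the queries counted by $H$, ordered by time and then by agent. On $\mathcal F_{t_{j-1}}$, Lemma 2 puts $P'$ within $\frac12\sqrt{hq_{j-1}}$ of $P_j$. On the same $\sigma$-field, $P'$ and $P_{j-1}$ agree on the event $\{H\le h\}$, so their distance is at most $P'(H>h)$. Consequently,
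$$\delta_{j-1}\le P_j(H>h)+\sqrt{hq_{j-1}}\le\delta_j+\frac{nk\theta_j}h+\sqrt{hq_{j-1}} .$$
Choosing $h$ to make the last two terms equal gives
$$\delta_{j-1}\le\delta_j+2(nk\,\theta_jq_{j-1})^{1/3}.$$
By (11), a large $B$ ensures $\delta_j\le\varepsilon$ for all $j$, and $\theta_1\le\varepsilon$.

*Step 5: the last shift.* By (13) with $j=1$, every query made at a time $t\le t_0$ satisfies
$$P_0(y_i(t)\in Q_0)\le\delta_0+\delta_1+\theta_1\le3\varepsilon .$$
The expected number of queries of $Q_0$ through time $k$ is thus at most $n(k-t_0+3\varepsilon k)$.

Reveal $s_1,\dots,s_m$, the seed and all observations through time $k$ to the estimator. The likelihood is smooth in $\vartheta$, and its score is a sum of martingale differences, one for each query. A query outside $Q_0$ contributes zero. A query inside $Q_0$ contributes conditional variance at most $\nu^2/((1-\varepsilon)\sigma^2)$. The Fisher information therefore satisfies
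$$\mathbb E\,\mathcal I(\vartheta)\le\frac{\nu^2n(k-t_0+3\varepsilon k)}{(1-\varepsilon)\sigma^2}.$$

The van Trees inequality [18] applies to a smooth likelihood with centered score and an absolutely continuous prior density vanishing at its endpoints. It bounds the Bayes mean square error of any estimator of $\vartheta$ below by $(\mathbb E\,\mathcal I(\vartheta)+\mathcal I_0)^{-1}$, where $\mathcal I_0$ is the Fisher information of the prior. Here $\mathcal I_0=\pi^2/a^2=\varepsilon nk\mu^2/\sigma^2$. Applied to the estimator $\langle e_1,x_i(k)-v_0\rangle$, it gives
$$\mathbb E\|x_i(k)-x_*\|^2\ge\frac{(1-\varepsilon)(1-2\varepsilon)^2\sigma^2}{\mu^2n(k-t_0+4\varepsilon k)}$$
for every $i$. The worst-case error is at least the Bayes error, and $\varepsilon\le\eta/8$. This proves (6). ∎

## IV. Main Results

The bounds of Lemmas 5 and 6 meet on the following class of networks.

**Definition 1.** A sequence of graphs with $n\to\infty$ has *effective diameter* $\bar D$ if $\bar D\to\infty$, $D=O(\bar D)$, and for every $\eta\in(0,1)$ there is $\beta\in(0,1)$ such that, for all large $n$:

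1. at most $n^{2-\beta}$ ordered pairs are at distance greater than $(1+\eta)\bar D$;
2. there are sets $S,S'$, possibly equal, with at least $\beta n$ agents each, such that every agent of either set has at most $n^{1-\beta}$ agents of the other at distance less than $(1-\eta)\bar D$.

**Theorem 1.** Consider a sequence of graphs with effective diameter $\bar D$. Let $p=p(n)$, fix $C>1$, and put $T_*=\bar DJ$.

**(i)** If $p=o(\ln n)$, then for every fixed $\delta>0$, uniformly over $k\ge(1+\delta)T_*$,
$$\mathcal E(k)=(1+o(1))\frac{\sigma^2}{\mu^2n(k-T_*)} .$$
Uniformly over $1\le k\le T_*$, we have $nk\,\mathcal E(k)\to\infty$. Moreover,
$$K_C=(1+o(1))\frac C{C-1}\,T_* .$$

**(ii)** For arbitrary $p(n)$, we have $K_C=\Theta(T_*)$, with constants that may depend on the graph sequence.

*Proof.* Fix $\eta$, and take $\beta$ from Definition 1. We have $\Delta(\ell)\le(1+\eta)\bar D$ for $\ell\le\beta\ln n$. The range $\beta\ln n\le\ell\le\ln n$ contributes at most $D\min\{p\ln(1/\beta),\ln n\}$ to (2). Lemma 5 therefore gives (5) with
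$$T^+\le(1+\eta)T_*+O(\bar p\bar D+J).\tag{14}$$

For the lower bound, suppose first that $p\le\lceil\ln n\rceil$. Let $S_1,S_2,\dots$ alternate between $S$ and $S'$. Take $\tau_1=0$, and $\tau_j=\lceil(1-\eta)\bar D\rceil$ for $j\ge2$. With $B$ from Lemma 6, put $B'=2B+4\ln(1/\beta)$ and $c=\beta/(8B')$, and set
$$\lambda_j=B'\big[p(\gamma^j-1)-j\big],\qquad m=\Big\lfloor\frac{\ln(1+c(\ln n)/p)}{\ln\gamma}\Big\rfloor .$$
Condition (a) holds because
$$\lambda_j-\gamma\lambda_{j-1}=B'\Big(1+\frac{2(j-1)}p\Big)\ge\frac{B'}2\Big(1+\frac jp\Big).$$
Also $\lambda_m\le\frac\beta8\ln n$. For large $n$ this gives $\lambda_m\le\ln n-B$ and $n_j\ge n^{1-\beta}$, so (b) holds.

The inequalities $\ln(1+cx)\ge c\ln(1+x)$ and $\ln(1+cx)\ge\ln(1+x)+\ln c$ bound $m$ from below. Lemma 6 then gives (6) with
$$T^-\ge(1-\eta)\bar D\,\big(\max\{cJ,\ J-p\ln(1/c)\}-2\big).\tag{15}$$

If $p=o(\ln n)$, then (14) and (15) give $T^+\le(1+2\eta)T_*$ and $T^-\ge(1-2\eta)T_*$ for large $n$. Since $\eta$ is arbitrary, (5), (6) and Lemma 3 prove (i).

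The same bounds prove (ii) for $p\le\lceil\ln n\rceil$, and (14) proves its upper bound for all $p$. A hard instance in dimension $\lceil\ln n\rceil$ extends to any larger dimension by adding the noiseless cost $\frac\mu2\|x'\|^2$ in the new coordinates $x'$. Since $J=\Theta(\ln n)$ for all $p\ge\ln n$, this completes (ii). ∎

Unlimited messages strengthen the lower bound, but one may ask whether the upper bound needs them. On the two topologies simulated in [1], it does not.

**Corollary 1.** For fixed $p$, Theorem 1 holds on rings and square grids even if each link carries only one vector of $\mathbb R^p$ in each direction per iteration. The vectors sent are iterates and partial sums of scaled or clipped gradients.

*Proof.* Here $\bar D=D=\Omega(\sqrt n)$; see Section V. Take $D_j=D$ in every stage. All centers then coincide, and Step 3 of the algorithm requires only $|\mathcal Z_j|$ sums over the network.

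Keep $\ell_0$, but cap each increment $\ell_j-\ell_{j-1}$ at $(\ln D)/p$. This adds $O(1)$ stages and makes $|\mathcal Z_j|=O(\sqrt D)$. For large $n$, the inequalities (4) remain true. For the third one, capping does not decrease the left side at the first capped index, and that side grows by $(\ln D)/p\ge A$ at each later index. The proof of Lemma 4 therefore still applies.

Choose $O(1)$ collectors such that every agent is within distance $\eta D$ of one. By [19], $M$ messages can be broadcast from arbitrary sources in $D+M$ iterations, with one message per link direction per iteration. Running this schedule backwards along the first-arrival trees delivers $M$ network sums to those sources.

Thus every collector obtains all required sums in $D+O(\sqrt D)$ iterations. The collectors compute the same new center and spread it in at most $\eta D$ further iterations. Localization takes $(1+\eta+o(1))DJ$ iterations in total, and the descent phase already obeys the restriction. ∎

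### A. Arbitrary Networks

On a general graph, either balls are small or some large ball is far from many agents. Both cases delay information, and Lemma 6 can use a different case at each scale.

For $a>0$, let $\Gamma(a)$ be the largest integer $r\ge0$ such that every agent has at most $ne^{-a}$ agents at distance less than $r$. This function is nonincreasing and at most $D$.

**Lemma 7.** For $a>1$ and $b>0$ there are sets $S,S'$ with at least $ne^{-a}$ agents each, and a nonnegative integer
$$\tau\ge\tfrac14\Delta(a-1)-\tfrac12\big(\Gamma(a)-\Gamma(b)\big),$$
such that every agent of either set has at most $ne^{-b}$ agents of the other at distance less than $\tau$.

*Proof.* One choice with the required sizes and separation is $S=S'=\mathcal N$ and $\tau=\Gamma(b)$.

For a second choice, take an agent $o$ with more than $ne^{-a}$ agents at distance at most $\Gamma(a)$, and let $S$ be this ball. Let $S'$ consist of the agents at distance at least $\Delta(a-1)/2$ from $o$. More than $e^{1-a}n^2$ ordered pairs are at distance at least $\Delta(a-1)$, and each such pair has a member in $S'$. Hence $|S'|\ge ne^{-a}$. The distance between $S$ and $S'$ is at least $\Delta(a-1)/2-\Gamma(a)$, and we take it as $\tau$.

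The larger of the two values of $\tau$ is at least their average. ∎

**Lemma 8.** For large $n$, $K_C=\Omega(D)$, even for quadratic costs.

*Proof.* Take two agents at distance $D$. At least half of all agents are at distance at least $D/2$ from one of them, say $o$. Use exact gradients, with $f_i(x)=\frac\mu2\|x\|^2$ for $i\ne o$ and
$$f_o(x)=\tfrac\mu2\|x\|^2\mp\zeta\sqrt n\,\langle e_1,x\rangle .$$
Then $x_*=\pm\zeta e_1/(\mu\sqrt n)$, and Assumption 3 holds for large $n$. For $k<D/2$ the outputs of the distant agents do not depend on the sign, so $\mathcal E(k)\ge\zeta^2/(2\mu^2n)$. This exceeds $C\sigma^2/(\mu^2nk)$ when $k>2C\sigma^2/\zeta^2$. Thus $K_C\ge D/2$ once $D$ exceeds a constant. For smaller $D$, use $K_C\ge1$. ∎

**Theorem 2.** Fix $p$, $C>1$ and $\delta>0$. Uniformly over all connected graphs with $n$ large enough,
$$\Big(\frac14-\delta\Big)T-O(D)\ \le\ \frac{C-1}C\,K_C\ \le\ (1+\delta)T+O(D+\ln\ln n).$$
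Moreover,
$$K_C=\Theta\Big(D+\int_1^{\ln n}\frac{\Delta(\ell)}\ell\,d\ell\Big).$$

*Proof.* The upper bound in the first display follows from Lemmas 3 and 5.

For the lower bound, fix $\eta$ and take $B$ from Lemma 6. Choose $\epsilon\in(0,1)$ and an integer $q\ge2$ such that $\tilde\gamma=\gamma+3\epsilon$ satisfies
$$\frac{q-1}{q\ln\tilde\gamma}\ge\frac{1-\eta}{\ln\gamma}.$$
Let $\lambda_0=0$ and $\lambda_j=\lambda_1\tilde\gamma^{\,j-1}$ for $j\ge1$. Choose the constant $\lambda_1$ so large that $e^{\lambda_1}\ge p^3$ and $\epsilon\lambda_j\ge B(j+2)$ for all $j\ge1$. Take $S_1=\mathcal N$ and $\tau_1=0$.

Put $u_l=\lambda_{lq+1}$. Each $l\ge0$ with $u_{l+1}\le\ln n-B$ defines a block of $q$ levels, $lq+2\le j\le(l+1)q+1$. In this block, let $S_j$ alternate between the two sets given by Lemma 7 for $a=\epsilon u_l$ and $b=5u_{l+1}$. Set $\tau_j=0$ at the lowest level of the block, and $\tau_j=\tau$ at the other $q-1$ levels.

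Condition (a) holds because $3\epsilon\lambda_{j-1}\ge2a+B(1+j)$. Condition (b) holds because $e^{-5u_{l+1}}\le p^{-3}e^{-4\lambda_j}$. Lemma 6 gives (6) with
$$T^-\ge(q-1)\sum_l\Big[\tfrac14\Delta(\epsilon u_l/2)-\tfrac12\Gamma(\epsilon u_l)+\tfrac12\Gamma(5\tilde\gamma^qu_l)\Big].$$

The $u_l$ form a geometric sequence of ratio $\tilde\gamma^q$, running from a constant to $\Theta(\ln n)$. So for any monotone $F$ with values in $[0,D]$ and any fixed $c>0$,
$$\sum_lF(cu_l)=\frac1{q\ln\tilde\gamma}\int_1^{\ln n}\frac{F(\ell)}\ell\,d\ell+O(D).$$
The two sums involving $\Gamma$ therefore cancel up to $O(D)$. For fixed $p$, (2) gives
$$T=\frac1{\ln\gamma}\int_1^{\ln n}\frac{\Delta(\ell)}\ell\,d\ell+O(D).$$
Hence $T^-\ge(1-\eta)T/4-O(D)$. Lemma 3 with small $\eta$ proves the lower bound in the first display.

Together with Lemma 8, this gives $K_C=\Omega(T+D)$. Finally, $\Delta(\ell)\ge1$ for $\ell\ge1$, so $\ln\ln n=O(T+1)$ and $K_C=O(T+D)$. ∎

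### B. Comparison with Smoother Costs

The Hessians in (10) change over very short distances. The next result shows that this is necessary for the double logarithm.

**Theorem 3.** Fix $p$, $C>1$ and $L_2\ge0$. Restrict the instances to those for which $\nabla^2f$ is $L_2$-Lipschitz. Then the optimal transient time is $\Theta(D)$, uniformly over connected graphs with $n$ large enough.

*Proof.* The lower bound is Lemma 8. For the upper bound, stop localization at the largest index $j$ with $\ell_j\le\frac12\ln N$. Since $\ell_j=\Theta(\gamma^j)$, this takes $O(1)$ stages and $O(D)$ iterations. Let $z$ be the average of the centers $z_i^j$, and let $r=RN^{-1/4}$. By Lemma 4, $\|z-x_*\|\le r+a$, where $a=\bar a^j$ satisfies $\mathbb Ea^2=O(1/N)$.

Estimate $\nabla f$ at $z,z+re_1,\dots,z+re_p$, using $D$ samples per agent at each point. Form the finite-difference matrix, and project it in Frobenius norm onto the symmetric matrices with spectrum in $[\mu,L]$. The result $H$ satisfies
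$$\mathbb E\|H-\nabla^2f(z)\|^2=O\big(r^2+1/(Nr^2)\big)=O(N^{-1/2}).$$

Let $\hat g$ be the gradient estimate at $z$, and put $z^+=z-H^{-1}\hat g$. Write $\nabla f(z)=\bar H(z-x_*)$, where $\bar H$ is the average Hessian on the segment from $x_*$ to $z$. The norm $\|H-\bar H\|$ is at most $L$, and also at most $\|H-\nabla^2f(z)\|+L_2(r+a)$. Therefore
$$\mu\|z^+-x_*\|\le La+r\big(\|H-\nabla^2f(z)\|+L_2(r+a)\big)+\|\hat g-\nabla f(z)\| .$$
The right side has mean square $O(1/N)$. Starting the descent phase at $z^+$ gives (5) with $T^+=O(D)$. ∎

## V. Examples

We now check Definition 1 on standard networks.

**Rings, square grids and complete binary trees.** Take $\bar D=D$, so that the first condition is trivial. For the second, use two short opposite arcs, two small squares in opposite corners, or the leaves of the two main subtrees. In each case the sets have size proportional to $n$ and can be taken at distance at least $(1-\eta)D$.

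**Hypercubes.** The distance from a fixed agent to a uniform one is binomial with mean $\frac12\log_2n$. Hoeffding's inequality gives both conditions with $S=S'=\mathcal N$ and $\bar D=D/2$. Here the optimal method does not wait for messages to cross the whole graph.

**Random regular graphs.** For fixed degree $d\ge3$, the diameter is $(1+o(1))\log_{d-1}n$ with high probability [20]. Every ball of radius $(1-\eta)\log_{d-1}n$ has $O(n^{1-\eta})$ agents. Both conditions hold with $S=S'=\mathcal N$ and $\bar D=\log_{d-1}n$.

The table compares the order $n/(1-\rho_w)^2$ of [1], for lazy Metropolis weights, with the optimum at $C=2$. This is the factor used in the experiments of [1]. The dimension is fixed, so $J\sim\ln\ln n/\ln(1+2/p)$.

| Network | DSGD (order) | Spanning-tree minibatch SGD (upper bound) | $K_2$, up to a factor $1+o(1)$ |
|---|---|---|---|
| Ring | $n^5$ | $O(n\ln n)$ | $nJ$ |
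| Square grid | $n^3$ | $O(\sqrt n\ln n)$ | $4\sqrt n\,J$ |
| Complete binary tree | $n^3$ | $O(\ln^2n)$ | $4J\log_2n$ |
| Hypercube | $n\ln^2n$ | $O(\ln^2n)$ | $J\log_2n$ |
| Random $d$-regular | $n$ | $O(\ln^2n)$ | $2J\log_{d-1}n$ |

Theorem 2 gives two further examples for fixed $p$. In a vertex-transitive graph, at least half of all pairs are at distance at least $D/2$, so $K_C=\Theta(D\ln\ln n)$. For a clique with a pendant path of length $\lfloor\sqrt n\rfloor$, we have $\Delta(\ell)\le1$ for $\ell\le\frac12\ln n-\ln2$, so $K_C=\Theta(\sqrt n)$. The square grid has a diameter of the same order but needs $\Theta(\sqrt n\ln\ln n)$. The diameter and the number of agents therefore do not determine the order of the optimal transient time.

## VI. Conclusions

We determined the shortest transient time that any distributed method can have for smooth, strongly convex costs. On standard networks we obtained its leading constant for $p=o(\ln n)$ and its order in every dimension. On arbitrary networks we obtained its order in fixed dimension.

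The results are asymptotic in $n$. In fixed dimension the leading term exceeds the remainder by only a factor of order $\ln\ln n$, and the remainder depends on the condition number, so we make no claim about performance at moderate sizes. It remains open to close the factor of four in Theorem 2, to treat arbitrary graphs in growing dimension, and to let the condition number grow with $n$.

## References

[1] S. Pu, A. Olshevsky, and I. Ch. Paschalidis, "A sharp estimate on the transient time of distributed stochastic gradient descent," *IEEE Trans. Autom. Control*, vol. 67, 2022. arXiv:1906.02702.

[2] K. Huang and S. Pu, "Improving the transient times for distributed stochastic gradient methods," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] K. Yuan, S. A. Alghunaim, and X. Huang, "Removing data heterogeneity influence enhances network topology dependence of decentralized SGD," *J. Mach. Learn. Res.*, vol. 24, 2023.

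[4] K. Huang, S. Pu, and A. Nedić, "An accelerated distributed stochastic gradient method with momentum," arXiv:2402.09714, 2024.

[5] M. Sun and K. Yuan, "Accelerated decentralized stochastic gradient descent for strongly convex optimization," arXiv:2606.07496, 2026.

[6] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757, 2026.

[7] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao, "Optimal distributed online prediction using mini-batches," *J. Mach. Learn. Res.*, vol. 13, 2012.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[10] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *Proc. ICML*, 2021.

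[11] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," in *Proc. NeurIPS*, 2024.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[13] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," in *Proc. COLT*, PMLR 75, pp. 3065–3162, 2018.

[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[15] D. Blatt, A. O. Hero, and H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optim.*, vol. 18, 2007.

[16] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector," arXiv preprint, 2018.

[17] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

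[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[19] D. M. Topkis, "Concurrent broadcast for information dissemination," *IEEE Trans. Softw. Eng.*, vol. SE-11, 1985.

[20] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs," *Combinatorica*, vol. 2, 1982.
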